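# Left and right deviation inequalities from leave-one-out increments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z$ be a function of independent random variables, let $Z^{(k)}$ be any function of the sample deprived of its $k$-th element, and let $J^2=\sum_k (Z-Z^{(k)})^2$. Assuming only that $J$ is integrable, we bound the Conditional Value-at-Risk of $|Z-\mathbb E[Z]|$ in terms of that of $J$. In particular, $\|Z-\mathbb E[Z]\|_p\le C\sqrt p\,\|J\|_p$ for every $p\ge1$, where $C$ is universal but not sharp. This extends the Efron–Stein inequality to all moments with the optimal order in $p$, without any condition on the sign or the size of the increments. We obtain two-sided inequalities of the same kind for Poisson functionals, separately convex functions of unbounded vectors and suprema of chaoses in bounded variables.

## 1 Introduction and notations

Let $X=(X_1,\dots,X_n)$ be a sequence of independent random variables, not necessarily identically distributed, and let $Z=F(X)$ with $F$ real-valued and measurable. For each $k$, let $Z^{(k)}$ be a measurable function of $(X_j)_{j\ne k}$.

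When $Z$ is the supremum of an unbounded empirical process and $Z^{(k)}$ is the same supremum computed without $X_k$, Marchina [16] derives left deviation inequalities from the increments $Z-Z^{(k)}$. His argument uses the structure of a supremum of sums, as does that of Klein and Rio [12] for bounded classes. He observes in [16, Section 5] that the right deviation inequalities of [15] for separately convex functions have no evident left counterpart. This leads one to ask what the increments alone say about the deviations of $Z$. Set

$$J:=\Big(\sum_{k=1}^n (Z-Z^{(k)})^2\Big)^{1/2}.\tag{1.1}$$

The Efron–Stein inequality [6, 23] states that $\operatorname{Var}Z\le\mathbb E[J^2]$. For $p\ge2$, Boucheron, Bousquet, Lugosi and Massart [4] proved that

$$\|(Z-\mathbb E[Z])_+\|_p\le C\sqrt p\,\|J\|_p\qquad\text{if }Z^{(k)}\le Z\text{ for all }k.\tag{1.2}$$

This concerns one side only, and the sign condition generally fails for the increments of [16]. On the left, the corresponding bound of [4] has an additional term of order $p$ times the largest increment. Likewise, the left tail bound of Maurer [17] is of Bernstein type. The martingale inequalities of Burkholder and Stein need no sign condition, but they lead to a constant growing at least like $p$, and so do not give Gaussian tails.

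We remove both restrictions in (1.2). With a universal constant $C$, and as soon as $J$ is integrable,

$$\|Z-\mathbb E[Z]\|_p\le C\sqrt p\,\|J\|_p\qquad\text{for all }p\ge1.\tag{1.3}$$

This follows from a more general principle: the variation of $F$ between two samples that differ in one coordinate may be charged to either sample, and the choice may change from one pair to another. We treat in turn:

- general inequalities, under strong moment, weak moment and exponential assumptions (Section 2);
- leave-one-out increments, the jackknife and Poisson functionals (Section 3);
- separately convex functions and suprema of polynomial chaoses (Section 4).

The proofs are gathered in Section 5. Our constants are far from sharp and our bounds are symmetric. They therefore do not contain those of [16], which have the exact leading constant and depend little on the right tails.

We now fix the notations.

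**Definition 1.1.** *For a nonnegative random variable $W$ and $u>0$, set*

$$Q_W(u):=\inf\{t\ge0:\mathbb P(W>t)\le u\},\qquad \tilde Q_W(u):=\frac1u\int_0^uQ_W(s)\,ds.$$

*We call $\tilde Q_W$ the Conditional Value-at-Risk (CVaR) of $W$. For $u\ge1$, $Q_W(u)=0$ and $\tilde Q_W(u)=\mathbb E[W]/u$.*

The following facts are standard (see Pinelis [20]).

**Proposition 1.2.** *Let $W$ be nonnegative and integrable, and let $u>0$.*

*(i) $\mathbb P(W>Q_W(u))\le u$ and $Q_W\le\tilde Q_W$. The function $\tilde Q_W$ is nonincreasing and $u\mapsto u\tilde Q_W(u)$ is nondecreasing.*

*(ii) One has*

$$u\tilde Q_W(u)=\sup\{\mathbb E[W\chi]:0\le\chi\le1,\ \mathbb E[\chi]\le u\}=\min_{b\ge0}\{bu+\mathbb E[(W-b)_+]\},$$

*and the minimum is attained at $b=Q_W(u)$.*

*(iii) The map $W\mapsto\tilde Q_W(u)$ is monotone and subadditive. It does not increase under conditional expectation.*

Let $x^{k,y}$ denote the sequence $x$ with its $k$-th coordinate replaced by $y$. Let $X'$ be an independent copy of $X$.

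**Definition 1.3.** *Nonnegative measurable functions $a_1,\dots,a_n$ are admissible for $F$ if, for all $k$, $x$ and $y$,*

$$|F(x)-F(x^{k,y})|\le\max\{a_k(x,y),\,a_k(x^{k,y},x_k)\}.\tag{1.4}$$

*We then call $S:=\big(\sum_k a_k(X,X_k')^2\big)^{1/2}$ a square function of $Z$.*

For instance, $a_k(x,y)=(F(x)-F(x^{k,y}))_+$ is always admissible. Writing $Z_k':=F(X^{k,X_k'})$, we get the square function

$$S_+:=\Big(\sum_{k=1}^n(Z-Z_k')_+^2\Big)^{1/2}.\tag{1.5}$$

Throughout the paper, $|\cdot|$ is the Euclidean norm and $K:=2\cdot10^4$.

## 2 General inequalities

### 2.1 Upper bound on the CVaR

**Theorem 2.1.** *Let $S$ be an integrable square function of $Z$. Then $Z$ is integrable and, for any $u\in\,]0,1]$,*

$$\tilde Q_{|Z-\mathbb E[Z]|}(u)\le K\int_0^\infty\tilde Q_S(ue^{r^2})\,dr\tag{a}$$

$$\le K\big(1+\sqrt{\log(1/u)}\,\big)\,\tilde Q_S(u).\tag{b}$$

*Consequently, for any $x\ge0$,*

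$$\mathbb P\big(|Z-\mathbb E[Z]|>K(1+\sqrt x\,)\,\tilde Q_S(e^{-x})\big)\le e^{-x}.\tag{c}$$

**Remark 2.2.** The Gaussian inequality of Maurey and Pisier [21] suggests replacing the integral in (a) by $\tilde Q_{|G|S}(u)$, where $G$ is an independent standard Gaussian variable. This is false, whatever the constant.

Indeed, let $N$ be the number of $+1$ among $n$ independent symmetric signs. Set $c_j:=j^{-1}(\log(en/j))^{-1/2}$ and $Z:=\sum_{j=1}^Nc_j$. Then $S=\sqrt N\,c_N$, with $S=0$ when $N=0$, is a square function of $Z$. Since $\mathbb E[(s|G|-2)_+]\le e^{-2/s^2}$ for $0<s\le1$,

$$\tilde Q_{|G|S}(2^{-n})\le2+\sum_{j=1}^n\binom nj\Big(\frac{en}j\Big)^{-2j}\le3.$$

On the other hand $\mathbb P(Z=0)=2^{-n}$, so that

$$\tilde Q_{|Z-\mathbb E[Z]|}(2^{-n})\ge\mathbb E[Z]\ge\frac{\log(n/2)}{2\sqrt{\log(en)}}.$$

### 2.2 Under strong and weak moment assumptions

In the rest of this section, $S$ is an integrable square function of $Z$.

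**Corollary 2.3.** *For any $p\ge1$,*

$$\|Z-\mathbb E[Z]\|_p\le K\sqrt p\,\|S\|_p.$$

*In particular, $\|(\mathbb E[Z]-Z)_+\|_p\le K\sqrt p\,\|S_+\|_p$.*

**Remark 2.4.** Normalized sums of independent signs show that the order $\sqrt p$ cannot be improved. On the discrete cube, Talagrand [24] proved the $\mathbb L^p$ Poincaré inequality for the one-sided gradient, with a constant depending on $p$. The order $\sqrt p$ is known there for the full gradient, in which each edge is charged to both of its endpoints (see Ben Efraim and Lust-Piquard [3]). Corollary 2.3 gives this order for every assignment of each edge to a single endpoint.

As in [16], we measure weak moments by $\tilde\Lambda^+_\ell(W):=\sup_{0<u\le1}u^{1/\ell}\tilde Q_W(u)$. The next result is a Fuk–Nagaev type inequality.

**Corollary 2.5.** *Let $\ell\ge1$ and $\sigma\ge0$. For any $u\in\,]0,1]$,*

$$\tilde Q_{|Z-\mathbb E[Z]|}(u)\le K\sigma\big(1+\sqrt{\log(1/u)}\,\big)+K\sqrt\ell\;\tilde\Lambda_\ell^+((S-\sigma)_+)\,u^{-1/\ell}.$$

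*In particular, $\tilde\Lambda_\ell^+(|Z-\mathbb E[Z]|)\le K\sqrt\ell\,\tilde\Lambda^+_\ell(S)$.*

### 2.3 Under sub-Gaussian assumptions

A sub-Gaussian square function yields sub-Gamma tails on both sides.

**Corollary 2.6.** *Assume that $\mathbb E[\exp((S-\sigma)_+^2/c^2)]\le e$ for some $\sigma\ge0$ and $c>0$. Then, for any $x\ge0$,*

$$\mathbb P\Big(|Z-\mathbb E[Z]|>K(1+\sqrt x\,)\big(\sigma+c\sqrt{1+x}\,\big)\Big)\le e^{-x}.$$

## 3 Leave-one-out increments

**Theorem 3.1.** *Let $J$ be defined by (1.1) and assume that it is integrable. Then the inequalities of Section 2 hold with $S=2J$. In particular, for any $u\in\,]0,1]$ and $p\ge1$,*

$$\tilde Q_{|Z-\mathbb E[Z]|}(u)\le2K\big(1+\sqrt{\log(1/u)}\,\big)\,\tilde Q_J(u),\tag{a}$$

$$\|Z-\mathbb E[Z]\|_p\le2K\sqrt p\,\|J\|_p.\tag{b}$$

Note that $J$ is a function of the observed sample. Its definition requires no integration or maximization over other values of $X_k$.

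### 3.1 Application to the jackknife

The original inequality of Efron and Stein [6] extends to all moments as follows.

**Corollary 3.2.** *Assume that the $X_k$ are identically distributed. Let $T$ be a measurable function of $n-1$ variables. Set $T_k:=T((X_j)_{j\ne k})$, $\bar T:=n^{-1}\sum_kT_k$ and $\hat J:=(\sum_k(T_k-\bar T)^2)^{1/2}$. If $\hat J\in\mathbb L^p$ for some $p\ge1$, then*

$$\|T_n-\mathbb E[T_n]\|_p\le(2K\sqrt p+1)\,\|\hat J\|_p.$$

**Example 3.3** (Ridge regression). Let $(v_k,y_k)$ be independent elements of $\mathbb R^m\times\mathbb R$ and let $\lambda>0$. Set $A:=\lambda I+\sum_kv_kv_k^{\top}$ and $\hat\beta:=A^{-1}\sum_ky_kv_k$. Let $Z:=\langle w,\hat\beta\rangle$ for a fixed vector $w$, and let $Z^{(k)}$ be the same quantity computed without the $k$-th observation. The Sherman–Morrison formula gives

$$J^2=\sum_{k=1}^n\bigg(\frac{\langle w,A^{-1}v_k\rangle\,(y_k-\langle v_k,\hat\beta\rangle)}{1-\langle v_k,A^{-1}v_k\rangle}\bigg)^2,$$

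which is the usual leverage-corrected sandwich estimate of the variance. The increments have no fixed sign. Theorem 3.1 applies in any dimension and with no regression model, provided that $J$ is integrable.

### 3.2 Application to Poisson functionals

The inequalities for general Poisson functionals in [2, 1] involve both the cost of adding a point and the cost of removing one. The second cost is enough.

**Corollary 3.4.** *Let $\eta$ be a Poisson process with finite intensity measure and let $Z=F(\eta)$, with $F$ measurable. Assume that*

$$S:=\Big(\int\big(F(\eta)-F(\eta-\delta_x)\big)^2\,\eta(dx)\Big)^{1/2}$$

*is integrable. Then the conclusions of Theorem 2.1 hold, and $\|Z-\mathbb E[Z]\|_p\le K\sqrt p\,\|S\|_p$ for any $p\ge1$.*

## 4 Separately convex functions

Right deviations of separately convex functions are studied by Ledoux [13] for bounded variables and by Marchina [15] for unbounded ones. The following result covers both sides and needs no Lipschitz condition. We write $\nabla_kF$ for the gradient in the $k$-th variable.

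**Theorem 4.1.** *Let $X_k$ take its values in a convex Borel set $C_k\subset\mathbb R^{m_k}$, and let $F$ be differentiable on a neighborhood of $C_1\times\dots\times C_n$. Assume that $F$ is either convex or concave on each segment of this product along which only one variable moves; which of the two holds may depend on the segment. Then*

$$S:=\Big(\sum_{k=1}^n\langle\nabla_kF(X),X_k-X_k'\rangle^2\Big)^{1/2}$$

*is a square function of $Z$. In particular, if $S$ is integrable, then for any $p\ge1$,*

$$\|Z-\mathbb E[Z]\|_p\le K\sqrt p\,\big\|\,|\nabla F(X)|\,\max_k|X_k-X_k'|\,\big\|_p.$$

For jointly convex Lipschitz functions of sub-Gaussian real variables, finer estimates are given by Huang and Tikhomirov [9].

**Example 4.2** (Green functions). The same reasoning applies beyond convexity. Let $H$ be a fixed Hermitian matrix, let $z\notin\mathbb R$, and let the $X_k$ take values in $[0,1]$. Set $G:=(H+\operatorname{diag}(X)-z)^{-1}$.

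As a function of $x_k$, the entry $G_{ij}$ is a ratio $\phi$ of two affine functions, with derivative $-G_{ik}G_{kj}$. Such a ratio satisfies $|\phi(s)-\phi(t)|^2=|s-t|^2|\phi'(s)\phi'(t)|$. Hence $a_k=|G_{ik}G_{kj}|$ is admissible for the real and imaginary parts of $G_{ij}$. For any $p\ge1$ and any laws of the $X_k$,

$$\|G_{ij}-\mathbb E[G_{ij}]\|_p\le2K\sqrt p\,\Big\|\Big(\sum_k|G_{ik}G_{kj}|^2\Big)^{1/2}\Big\|_p.$$

### 4.1 Application to suprema of polynomial chaoses

Let the $X_k$ take values in $[-1,1]$. Let $\mathscr P$ be a finite family of polynomials of degree at most $d$ which are affine in each variable. Set $Z:=\max_{P\in\mathscr P}P(X)$ and, for $1\le j\le d$,

$$D_j(x):=\max_{P\in\mathscr P}\ \max_{|v_1|,\dots,|v_j|\le1}\nabla^jP(x)(v_1,\dots,v_j).$$

**Theorem 4.3.** *For any $p\ge1$,*

$$\|Z-\mathbb E[Z]\|_p\le\sum_{j=1}^d(2K\sqrt p\,)^j\,\mathbb E[D_j(X)].\tag{a}$$

*Consequently, for any $x\ge1$,*

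$$\mathbb P\Big(|Z-\mathbb E[Z]|>e\sum_{j=1}^d(2K\sqrt x\,)^j\,\mathbb E[D_j(X)]\Big)\le e^{-x}.\tag{b}$$

**Remark 4.4.** For Rademacher chaoses of order two, a two-sided inequality is due to Talagrand [25]. For higher orders, right deviation inequalities of this form appear in [4] and in Götze, Sambale and Sinulis [7]. The two-sided bound of [7] has larger coefficients. To our knowledge, the left deviation bound with the coefficients $\mathbb E[D_j(X)]$ is new for $d\ge3$.

## 5 Proofs

We first work on the cube $\Omega:=\{-1,1\}^n$, with uniform measure $\mu$ and Hamming distance $d$. Let $x^k$ be $x$ with its $k$-th sign reversed. Until the proof of Theorem 2.1, $f$ and $a_1,\dots,a_n\ge0$ are functions on $\Omega$ such that

$$|f(x)-f(x^k)|\le\max\{a_k(x),a_k(x^k)\},\qquad\text{and}\quad S:=\Big(\sum_ka_k^2\Big)^{1/2}.\tag{5.1}$$

A *density* is a function $g\ge0$ with $\mu(g)=1$. Its entropy is $H(g):=\mu(g\log g)$. We call $g$ *regular* if $g(x)\le e\,g(x^k)$ for all $x$ and $k$. For two densities, $\mathcal W(h,g)$ is the minimum of $\mathbb E[d(U,V)]$ over the couplings $(U,V)$ of $h\mu$ and $g\mu$.

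The plan is to connect a set of measure $e^{-L}$ to the whole cube in two stages. We first reach a regular density by reversing at most $L$ signs on average. Done in random order, this changes $f$ by an amount of order $\sqrt L$, provided that the path avoids the points where $S$ is large. We then use the heat semigroup. Regularity makes the two endpoints of an edge comparable, so it no longer matters which one is charged.

### 5.1 Three lemmas on the discrete cube

For $\theta\in[0,1]$, set $P_\theta g(x):=\mathbb E[g(x\xi)]$, where the product is coordinatewise and the $\xi_k$ are independent signs with mean $\theta$. Then $P_\theta P_{\theta'}=P_{\theta\theta'}$. Set $\partial_kg(x):=x_k(g(x)-g(x^k))/2$, which does not depend on $x_k$, and $\nabla g:=(\partial_kg)_k$.

The first lemma uses classical tools. Part (a) is an $\mathbb L^1$ Poincaré inequality in the spirit of [24, 3, 10]. Part (b) adapts the entropy dissipation argument of Otto and Villani [19].

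**Lemma 5.1.** *Under (5.1),*

$$\mu(|f-\mu(f)|)\le\frac\pi2\,\mu(S).\tag{a}$$

*Moreover, for any regular density $g$,*

$$|\mu(fg)-\mu(f)|\le\sqrt{2eH(g)}+\frac\pi2\,\|g\|_\infty\,\mu((S-1)_+).\tag{b}$$

*Proof of Lemma 5.1.* For any function $g$, expansion in the Walsh basis gives

$$\operatorname{Cov}_\mu(f,g)=\int_0^1\sum_k\mu(\partial_kf\;P_\theta\partial_kg)\,d\theta.$$

Now $|\partial_kf(x)|\le(a_k(x)+a_k(x^k))/2$, and $P_\theta\partial_kg$ does not depend on $x_k$. Hence the $k$-th term is at most $\mu(a_k|P_\theta\partial_kg|)$ in absolute value. By the Cauchy–Schwarz inequality,

$$|\operatorname{Cov}_\mu(f,g)|\le\mu(Sw),\qquad\text{where }w:=\int_0^1|P_\theta\nabla g|\,d\theta.\tag{5.2}$$

The variables $x_k(\xi_k-\theta)/\sqrt{1-\theta^2}$ are orthonormal. Their scalar products with $g(x\xi)$ are $\sqrt{1-\theta^2}\,P_\theta\partial_kg(x)$. Bessel's inequality thus gives $|P_\theta\nabla g|\le\|g\|_\infty/\sqrt{1-\theta^2}$, whence

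$$\|w\|_\infty\le\frac\pi2\|g\|_\infty.\tag{5.3}$$

The choice $g=\operatorname{sign}(f-\mu(f))$ proves (a).

Assume now that $g$ is a regular density. Then $g_\theta:=P_\theta g$ is regular too, being an average of translates of $g$. Moreover $\partial_kg_\theta=\theta P_\theta\partial_kg$. By the mean value theorem, $\partial_k\log g_\theta(x)=\partial_kg_\theta(x)/c$ for some $0<c\le e\,g_\theta(x)$. Setting $m(\theta):=\mu(|P_\theta\nabla g|)$, we obtain

$$\frac d{d\theta}H(g_\theta)=\sum_k\mu(\partial_k\log g_\theta\;P_\theta\partial_kg)\ge\frac\theta e\,\mu\Big(\frac{|P_\theta\nabla g|^2}{g_\theta}\Big)\ge\frac\theta e\,m(\theta)^2.$$

Since $H(g_0)=0$, this gives $\int_0^1\theta\,m(\theta)^2d\theta\le eH(g)$. The function $m$ is nondecreasing, by the semigroup property and Jensen's inequality. Therefore

$$\mu(w)=\int_0^1m(\theta)\,d\theta\le2\int_0^1\theta\,m(\theta)\,d\theta\le\sqrt{2eH(g)}.$$

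Finally $\mu(Sw)\le\mu(w)+\|w\|_\infty\,\mu((S-1)_+)$, so (b) follows from (5.2) and (5.3). □

The second lemma is one step of a variational scheme of the type introduced in [11].

**Lemma 5.2.** *Let $h$ be a density with $h\le R$. There is a regular density $g\le R$ such that $H(g)+\mathcal W(h,g)\le H(h)$.*

*Proof of Lemma 5.2.* Let $g$ minimize $H(g)+\mathcal W(h,g)$ over the compact set of densities bounded by $R$. This set contains $h$, which gives the inequality.

Suppose that $g(x)>e\,g(x^k)$. Subtract a small $\delta>0$ from $g(x)$ and add it to $g(x^k)$. The new density is still bounded by $R$, and $\mathcal W(h,g)$ increases by at most $2^{-n}\delta$. The right derivative of the entropy at $\delta=0$ is $2^{-n}\log(g(x^k)/g(x))$, which lies in $[-\infty,-2^{-n}[$. This contradicts minimality. □

Given a coupling $(U,V)$, let $\tau_1,\dots,\tau_n$ be independent uniform variables on $[0,1]$, independent of $(U,V)$. Define a path from $U$ to $V$ by

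$$\gamma_t(k):=V_k\ \text{ if }\tau_k\le t,\qquad\gamma_t(k):=U_k\ \text{ otherwise}.\tag{5.4}$$

The third lemma prevents this path from concentrating on a small set. The coupling is the zero temperature Schrödinger bridge of Léonard [14], along which Samson [22] proved convexity of the entropy. An entropy bound would be too weak here, and we bound a power of the density instead. The use of a second, complementary intermediate point is borrowed from Ollivier and Villani [18].

**Lemma 5.3.** *Let $h$ and $g$ be densities bounded by $R$. There is a coupling $(U,V)$ of $h\mu$ and $g\mu$ with $\mathbb E[d(U,V)]=\mathcal W(h,g)$ such that, for any $t\in\,]0,1[$, the density $\rho_t$ of $\gamma_t$ satisfies*

$$\mu(\rho_t^{4/3})\le R^{2/3}.$$

*Proof of Lemma 5.3.* The conclusion is stable under limits of couplings, and $R\ge1$. Replacing $h$ and $g$ by $(1-\delta)h+\delta$ and $(1-\delta)g+\delta$, we may thus assume that they are positive.

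For $\theta\in\,]0,1[$, let $\pi_\theta$ be the coupling which minimizes

$$\sum_{x,y}\pi(x,y)\log\pi(x,y)+\log\Big(\frac{1+\theta}{1-\theta}\Big)\sum_{x,y}\pi(x,y)\,d(x,y).\tag{5.5}$$

Its entries are positive, because the product coupling is positive and $s\log s$ has slope $-\infty$ at $0$. Lagrange multipliers then give positive functions $\alpha$ and $\beta$ such that

$$\pi_\theta(x,y)=4^{-n}\alpha(x)\beta(y)\prod_k(1+\theta x_ky_k).$$

In particular, $h=\alpha P_\theta\beta$ and $g=\beta P_\theta\alpha$.

Fix $t$, and set $\theta_1:=\theta^t$ and $\theta_2:=\theta^{1-t}$. Under a reference probability $\mathbb P_0$, let $U$, $\xi$, $\zeta$ be independent, where $U$ is uniform and $\xi$, $\zeta$ consist of independent signs with means $\theta_1$, $\theta_2$ respectively. Set

$$V:=U\xi\zeta,\qquad Y:=U\xi,\qquad Y':=U\zeta,\qquad\mathbb P:=\alpha(U)\beta(V)\,\mathbb P_0.$$

Under $\mathbb P_0$, each of $U,V,Y,Y'$ is uniform and independent of $(\xi,\zeta)$. Hence, under $\mathbb P$, the pair $(U,V)$ has law $\pi_\theta$, while $Y$ and $Y'$ have the densities

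$$\rho=P_{\theta_1}\alpha\cdot P_{\theta_2}\beta,\qquad\rho'=P_{\theta_2}\alpha\cdot P_{\theta_1}\beta.$$

Consider the variables

$$A_1:=\frac{P_{\theta_1}\alpha(Y)\,P_{\theta_2}\alpha(Y')}{\alpha(U)\,P_\theta\alpha(V)},\qquad A_2:=\frac{P_{\theta_2}\beta(Y)\,P_{\theta_1}\beta(Y')}{P_\theta\beta(U)\,\beta(V)},\qquad A_3:=\frac1{\rho'(Y')}.$$

Each has expectation $1$ under $\mathbb P$. This is clear for $A_3$. For $A_2$, integrating separately in $\xi$ and $\zeta$ gives

$$\mathbb E[A_2]=\mathbb E_0\Big[\frac{\alpha(U)}{P_\theta\beta(U)}\,P_{\theta_2}\beta(U\xi)\,P_{\theta_1}\beta(U\zeta)\Big]=\mu(\alpha P_\theta\beta)=1.$$

For $A_1$, write $Y=V\zeta$ and $Y'=V\xi$ and argue in the same way. Now

$$\rho(Y)=h(U)\,g(V)\,A_1A_2A_3\le R^2A_1A_2A_3.$$

By Hölder's inequality,

$$\mu(\rho^{4/3})=\mathbb E[\rho(Y)^{1/3}]\le R^{2/3}.\tag{5.6}$$

Let $\theta$ tend to $1$ along a sequence, independent of $t$, for which $\pi_\theta$ converges. The first sum in (5.5) is bounded and the coefficient of the second tends to infinity. So the limit coupling attains $\mathcal W(h,g)$.

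The conditional law of $Y$ given $(U,V)$ is the same under $\mathbb P$ and $\mathbb P_0$, and it has independent coordinates. The conditional probability that $Y_k=V_k$ tends to $t$ if $U_k\ne V_k$, and to $1$ otherwise. Thus $\rho$ tends to $\rho_t$, and (5.6) ends the proof. □

### 5.2 Deviation inequalities on the discrete cube

**Proposition 5.4.** *Under (5.1), for any $L\ge1$ and $b>0$,*

$$\mu\big(|f-\mu(f)|>72\,b\sqrt L\,\big)\le e^{-L}+e^{16L}\,\mu\big((S/b-1)_+\big).$$

*Proof of Proposition 5.4.* By homogeneity we take $b=1$. We may assume that

$$\mu((S-1)_+)\le e^{-16L},\tag{5.7}$$

since otherwise the bound exceeds $1$. The function $\varphi:=|f-\mu(f)|$ satisfies (5.1) with the same $a_k$. Suppose, for a contradiction, that $A:=\{\varphi>72\sqrt L\}$ has measure at least $e^{-L}$.

The density $h:=\mathbf 1_A/\mu(A)$ satisfies $h\le e^L$ and $H(h)\le L$. Take $g$ from Lemma 5.2 and $(U,V)$ from Lemma 5.3, with $R=e^L$. Let $I:=\{k:U_k\ne V_k\}$. Then $U\in A$ almost surely, $H(g)\le L$ and $\mathbb E[\#I]\le L$.

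*The endpoint.* By (5.7), $\mu(S)\le2$. Lemma 5.1 (a) applied to $f$ and Lemma 5.1 (b) applied to $\varphi$ give

$$\mathbb E[\varphi(V)]=\mu(\varphi g)\le\pi+\sqrt{2eL}+\frac\pi2\le8\sqrt L.\tag{5.8}$$

*The exceptional set.* Let $B:=\{S>2\}$, so that $\mu(B)\le e^{-16L}$ by (5.7). By Lemma 5.3 and Hölder's inequality,

$$\mathbb P(\gamma_t\in B)\le e^{L/2}\mu(B)^{1/4}\le e^{-7L/2}.$$

Condition on $(U,V)$ and on the order of the times $(\tau_k)_{k\in I}$. This determines the $\#I+1$ vertices of the path, and the mean time spent at each of them is $1/(\#I+1)$. Therefore

$$\mathbb P(\#I\le5L\text{ and }\gamma\text{ visits }B)\le(5L+1)\int_0^1\mathbb P(\gamma_t\in B)\,dt\le6e^{-7/2}<\frac15.\tag{5.9}$$

*The cost of the path.* Set $\bar a_k:=a_k\mathbf 1_{B^c}$, so that $\sum_k\bar a_k^2\le4$, and

$$\Gamma:=\sum_{k\in I}\big(\bar a_k(\gamma_{\tau_k-})+\bar a_k(\gamma_{\tau_k})\big).$$

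If $\gamma$ avoids $B$, then $\varphi(U)\le\varphi(V)+\Gamma$ by (5.1).

Condition on $(U,V)$. The law of $\gamma_{\tau_k-}$ given $\tau_k=t$ is the law of $\gamma_t$ given $\tau_k>t$. Similarly, the law of $\gamma_{\tau_k}$ given $\tau_k=t$ is the law of $\gamma_t$ given $\tau_k\le t$. Hence

$$\mathbb E[\Gamma]=\int_0^1\mathbb E\Big[\sum_{k\in I}\bar a_k(\gamma_t)\,\omega_k(t)\Big]dt,\qquad\omega_k(t):=\frac{\mathbf 1_{\tau_k>t}}{1-t}+\frac{\mathbf 1_{\tau_k\le t}}t.$$

The $\omega_k(t)$ are independent of $I$, and $\mathbb E[\omega_k(t)^2]=1/(t(1-t))$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E[\Gamma]\le2\int_0^1\sqrt{\frac{\mathbb E[\#I]}{t(1-t)}}\,dt\le2\pi\sqrt L.\tag{5.10}$$

*Conclusion.* By Markov's inequality, each of the events $\{\varphi(V)>40\sqrt L\}$, $\{\Gamma>10\pi\sqrt L\}$ and $\{\#I>5L\}$ has probability at most $1/5$. With positive probability, neither these events nor the event in (5.9) occur. In that case $\varphi(U)\le(40+10\pi)\sqrt L<72\sqrt L$, which contradicts $U\in A$. □

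Proposition 5.4 bounds a quantile of $f$ in terms of the behavior of $S$ much further in its tail. We remove this loss by applying the proposition on subcubes, following the good-$\lambda$ method of Burkholder [5] (see also Hitczenko [8]).

**Proposition 5.5.** *Under (5.1), for any $u\in\,]0,1]$,*

$$\tilde Q_{|f-\mu(f)|}(u)\le10^4\int_0^\infty\tilde Q_S(ue^{r^2})\,dr.$$

*Proof of Proposition 5.5.* We may assume that $S$ is not identically zero. Set $M_k:=\mu(f\mid x_1,\dots,x_k)-\mu(f)$, $M^*:=\max_k|M_k|$ and $q:=Q_{M^*}$. Fix $v>0$ and let $\lambda:=q(v)$.

The increment $M_{k+1}-M_k$ is $x_{k+1}$ times a function of $x_1,\dots,x_k$. Hence

$$T:=\inf\{0\le k<n:|M_k|+|M_{k+1}-M_k|>\lambda\}$$

is a stopping time, with $\inf\varnothing=\infty$. One has $|M_k|\le\lambda$ for $k\le T\wedge n$. On $\{T<\infty\}$, the conditional probability that $|M_{T+1}|>\lambda$ is at least $1/2$. Thus $\mu(T<\infty)\le2v$.

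Once the coordinates up to a stopping time are fixed, $f$ becomes a function on a subcube. It satisfies (5.1) there, with a square function at most $S$. So Lemma 5.1 (a) and Proposition 1.2 (ii) give

$$\mu\big((|M_n|-\lambda)_+\big)\le\mu\big(|M_n-M_T|\,\mathbf 1_{T<\infty}\big)\le\frac\pi2\,\mu(S\,\mathbf 1_{T<\infty})\le\pi v\,\tilde Q_S(v).$$

This has two consequences. The first comes from Proposition 1.2 (ii), and the second from Doob's inequality for the submartingale $(|M_k|-\lambda)_+$:

$$\tilde Q_{|M_n|}(v)\le q(v)+\pi\tilde Q_S(v),\qquad q(v/2)\le q(v)+2\pi\tilde Q_S(v).\tag{5.11}$$

Next, let $L\ge1$, $b>0$ and $c:=72\,b\sqrt L$. Let $T'$ be the first $k$ such that $|M_k|>\lambda+2c$, so that $\mu(T'<\infty)\le v$. If $T'<\infty$, then $T<\infty$, and one of $|M_n-M_T|$ and $|M_n-M_{T'}|$ exceeds $c$. Applying Proposition 5.4 conditionally at $T$ and at $T'$, we get

$$\mu(M^*>\lambda+2c)\le3ve^{-L}+2e^{16L}\mu\big((S/b-1)_+\big).\tag{5.12}$$

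Let $\ell\ge1$, and choose $L=3\ell$ and $b=\tilde Q_S(s)$ with $s=ve^{-51\ell}$. By Proposition 1.2,

$$\mu((S-b)_+)\le\mu((S-Q_S(s))_+)\le sb.$$

The right-hand side of (5.12) is then at most $5ve^{-3\ell}\le ve^{-\ell}$. Since $144\sqrt3\le250$, we have proved that

$$q(ve^{-\ell})\le q(v)+250\sqrt\ell\;\tilde Q_S(ve^{-51\ell})\qquad\text{for all }v>0,\ \ell\ge1.\tag{5.13}$$

It remains to iterate. Set $\psi(t):=\tilde Q_S(ue^t)$ and

$$\mathcal I:=\int_0^\infty\psi(r^2)\,dr=\frac12\int_0^\infty\frac{\psi(t)}{\sqrt t}\,dt.$$

Let $t_j:=101\,(102/101)^j$ for $j\ge0$. Apply (5.13) with $v=ue^{t_{j+1}}$ and $\ell=t_{j+1}-t_j=t_{j+1}/102\ge1$. As $\psi$ is nonincreasing,

$$q(ue^{t_j})-q(ue^{t_{j+1}})\le250\sqrt\ell\;\psi(t_{j+1}/2)\le250\sqrt{204}\int_{t_j/2}^{t_{j+1}/2}\frac{\psi(t)}{\sqrt t}\,dt.$$

The function $q$ vanishes on $[1,\infty[$, so summing over $j$ gives $q(ue^{101})\le7142\,\mathcal I$. Since $e^{101}\le2^{146}$, repeated use of (5.11) yields

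$$\tilde Q_{|M_n|}(u)\le q(ue^{101})+293\pi\,\psi(0).$$

Finally $\psi(t)\ge e^{-t}\psi(0)$ for $t\ge0$, whence $\psi(0)\le2\mathcal I/\sqrt\pi$. The result follows from $7142+586\sqrt\pi<10^4$. □

### 5.3 Proofs of Section 2

*Proof of Theorem 2.1.* Let $\xi=(\xi_k^{+},\xi_k^{-})_{k\le n}$ consist of independent variables, where $\xi_k^{\pm}$ have the law of $X_k$. Let $\varepsilon$ be uniform on $\Omega$ and independent of $\xi$. We realize $X$ and $X'$ as $X_k=\xi_k^{\varepsilon_k}$ and $X_k'=\xi_k^{-\varepsilon_k}$.

Reversing $\varepsilon_k$ exchanges $X_k$ and $X_k'$. So, for fixed $\xi$, condition (1.4) says that $f_\xi(\varepsilon):=F(X)$ satisfies (5.1) with the functions $a_k(X,X_k')$. Set

$$\Delta:=f_\xi(\varepsilon)-\mu(f_\xi),\qquad\Delta':=f_\xi(-\varepsilon)-\mu(f_\xi).$$

Let $0\le\chi\le1$ with $\mathbb E[\chi]\le u$. Set $u_\xi:=\mathbb E[\chi\mid\xi]$ and $b_r:=Q_S(ue^{r^2})$. We apply Proposition 5.5 conditionally on $\xi$ at level $u_\xi$, together with both formulas of Proposition 1.2 (ii). This gives

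$$\mathbb E\big[|\Delta|\chi\mid\xi\big]\le10^4\int_0^\infty\Big(b_ru_\xi+e^{-r^2}\,\mathbb E[(S-b_r)_+\mid\xi]\Big)dr,$$

an inequality which is trivial when $u_\xi=0$. By the choice of $b_r$,

$$b_ru+e^{-r^2}\mathbb E[(S-b_r)_+]=u\,\tilde Q_S(ue^{r^2}).$$

Take expectations. The case $u=1$, $\chi=1$ shows that $\Delta$ is integrable, and the supremum over $\chi$ gives

$$\tilde Q_{|\Delta|}(u)\le10^4\int_0^\infty\tilde Q_S(ue^{r^2})\,dr.\tag{5.14}$$

Now $\Delta'$ has the law of $\Delta$. The variable $Z':=f_\xi(-\varepsilon)$ is an independent copy of $Z$, and $Z-Z'=\Delta-\Delta'$. Hence $Z$ is integrable by Fubini's theorem, and

$$|Z-\mathbb E[Z]|\le\mathbb E\big[|\Delta|+|\Delta'|\;\big|\;Z\big].$$

Together with (5.14) and Proposition 1.2 (iii), this proves (a).

Let $x:=\log(1/u)$. For $s\ge u$ one has $\tilde Q_S(s)\le\min(1,1/s)\,\tilde Q_S(u)$. Moreover,

$$\int_0^\infty\min(1,e^{x-r^2})\,dr\le\sqrt x+\int_{\sqrt x}^\infty e^{-(r-\sqrt x)^2}dr\le1+\sqrt x.\tag{5.15}$$

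This gives (b), and (c) follows from Proposition 1.2 (i). □

*Proof of Corollary 2.3.* The function $R(s):=\int_0^\infty Q_S(se^{r^2})\,dr$ is nonincreasing. By Fubini's theorem, Theorem 2.1 (a) reads

$$\int_0^uQ_{|Z-\mathbb E[Z]|}(s)\,ds\le K\int_0^uR(s)\,ds\qquad\text{for all }u\in\,]0,1].$$

The Hardy–Littlewood–Pólya majorization inequality and Minkowski's inequality then give

$$\|Z-\mathbb E[Z]\|_p\le K\|R\|_{\mathbb L^p(0,1)}\le K\|S\|_p\int_0^\infty e^{-r^2/p}\,dr\le K\sqrt p\,\|S\|_p.\qquad\square$$

*Proof of Corollaries 2.5 and 2.6.* Let $W:=(S-\sigma)_+$. For all $s>0$,

$$\tilde Q_S(s)\le\sigma\min(1,1/s)+\tilde Q_W(s)\qquad\text{and}\qquad\tilde Q_W(s)\le\tilde\Lambda_\ell^+(W)\,s^{-1/\ell}.$$

Inserting these bounds in Theorem 2.1 (a) and using (5.15) proves Corollary 2.5. Under the assumption of Corollary 2.6, Jensen's inequality gives $\exp(\tilde Q_W(u)^2/c^2)\le e/u$ for $u\le1$. Thus $\tilde Q_S(e^{-x})\le\sigma+c\sqrt{1+x}$, and Theorem 2.1 (c) applies. □

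### 5.4 Proofs of Section 3

*Proof of Theorem 3.1.* Write $Z^{(k)}=F_k(X)$, where $F_k$ does not depend on its $k$-th argument. Then

$$|F(x)-F(x^{k,y})|\le|F(x)-F_k(x)|+|F(x^{k,y})-F_k(x^{k,y})|.$$

Hence $a_k(x,y):=2|F(x)-F_k(x)|$ is admissible, and the associated square function is $2J$. □

*Proof of Corollary 3.2.* Apply Theorem 3.1 (b) with $Z=\bar T$ and $Z^{(k)}=T_k$. It remains to note that $|T_n-\bar T|\le\hat J$ and that $\mathbb E[T_n]=\mathbb E[\bar T]$. □

*Proof of Corollary 3.4.* Let $\xi=(\xi_1,\dots,\xi_N)$ enumerate a Poisson process with twice the intensity of $\eta$, and give its points independent symmetric signs $\varepsilon_k$. The points with sign $+1$ and those with sign $-1$ form two independent copies of $\eta$. We take $\eta$ to be the first one.

For fixed $\xi$, the function $f_\xi(\varepsilon):=F(\eta)$ satisfies (5.1) with

$$a_k(\varepsilon):=\mathbf 1_{\varepsilon_k=1}\,|F(\eta)-F(\eta-\delta_{\xi_k})|,$$

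and the associated square function is $S$. Since $f_\xi(-\varepsilon)$ is an independent copy of $Z$, the proofs of Theorem 2.1 and Corollary 2.3 apply unchanged. □

### 5.5 Proofs of Section 4

*Proof of Theorem 4.1.* The function $\phi(t):=F((1-t)x+t\,x^{k,y})$ has a monotone derivative on $[0,1]$. Hence $|\phi(1)-\phi(0)|\le\max(|\phi'(0)|,|\phi'(1)|)$. This is (1.4) with $a_k(x,y)=|\langle\nabla_kF(x),x_k-y\rangle|$. The moment inequality follows from Corollary 2.3, since $S\le|\nabla F(X)|\max_k|X_k-X_k'|$. □

*Proof of Theorem 4.3.* Set $D_0:=\max_{P\in\mathscr P}P$. For $j<d$, the function $D_j$ is a maximum of polynomials which are affine in each variable and whose gradients at $x$ have norm at most $D_{j+1}(x)$. If the polynomial $\Pi$ attains this maximum at $x\in[-1,1]^n$, then for $y\in[-1,1]$,

$$D_j(x)-D_j(x^{k,y})\le\Pi(x)-\Pi(x^{k,y})\le2\Big|\frac{\partial\Pi}{\partial x_k}(x)\Big|.$$

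So the square function (1.5) of $D_j(X)$ is at most $2D_{j+1}(X)$. By Corollary 2.3,

$$\|D_j(X)-\mathbb E[D_j(X)]\|_p\le2K\sqrt p\,\Big(\mathbb E[D_{j+1}(X)]+\|D_{j+1}(X)-\mathbb E[D_{j+1}(X)]\|_p\Big).$$

Since $D_d$ is constant, (a) follows by induction. Markov's inequality with $p=x$ gives (b). □

## References

[1] R. Adamczak, B. Polaczyk, and M. Strzelecki. Modified log-Sobolev inequalities, Beckner inequalities and moment estimates. *J. Funct. Anal.*, 282:109349, 2022.

[2] S. Bachmann and G. Peccati. Concentration bounds for geometric Poisson functionals: logarithmic Sobolev inequalities revisited. *Electron. J. Probab.*, 21:no. 6, 2016.

[3] L. Ben Efraim and F. Lust-Piquard. Poincaré type inequalities on the discrete cube and in the CAR algebra. *Probab. Theory Related Fields*, 141:569–602, 2008.

[4] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 33(2):514–560, 2005.

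[5] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1:19–42, 1973.

[6] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9:586–596, 1981.

[7] F. Götze, H. Sambale, and A. Sinulis. Concentration inequalities for bounded functionals via log-Sobolev-type inequalities. *J. Theoret. Probab.*, 34:1623–1652, 2021.

[8] P. Hitczenko. Best constants in martingale version of Rosenthal's inequality. *Ann. Probab.*, 18:1656–1668, 1990.

[9] H. Huang and K. Tikhomirov. On dimension-dependent concentration for convex Lipschitz functions in product spaces. arXiv:2106.06121, 2021.

[10] P. Ivanisvili, R. van Handel, and A. Volberg. Rademacher type and Enflo type coincide. *Ann. of Math.*, 192:665–678, 2020.

[11] R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 29:1–17, 1998.

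[12] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33(3):1060–1077, 2005.

[13] M. Ledoux. On Talagrand's deviation inequalities for product measures. *ESAIM Probab. Statist.*, 1:63–87, 1996.

[14] C. Léonard. Lazy random walks and optimal transport on graphs. *Ann. Probab.*, 44:1864–1915, 2016.

[15] A. Marchina. Concentration inequalities for separately convex functions. *Bernoulli*, 24(4A):2906–2933, 2018.

[16] A. Marchina. Left deviation inequalities for suprema of empirical processes. Preprint, September 2018.

[17] A. Maurer. Concentration inequalities for functions of independent variables. *Random Structures Algorithms*, 29:121–138, 2006.

[18] Y. Ollivier and C. Villani. A curved Brunn–Minkowski inequality on the discrete hypercube. *SIAM J. Discrete Math.*, 26:983–996, 2012.

[19] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173:361–400, 2000.

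[20] I. Pinelis. An optimal three-way stable and monotonic spectrum of bounds on quantiles: a spectrum of coherent measures of financial risk and economic inequality. *Risks*, 2(3):349–392, 2014.

[21] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, pages 167–241. Springer, 1986.

[22] P.-M. Samson. Entropic curvature on graphs along Schrödinger bridges at zero temperature. *Probab. Theory Related Fields*, 184:859–937, 2022.

[23] J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.*, 14:753–758, 1986.

[24] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.*, 3:295–314, 1993.

[25] M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.*, 126:505–563, 1996.
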